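# A Complexity Dichotomy for Stochastic Dynamic Traffic Assignment on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the acyclic single-destination networks on which the stochastic dynamic traffic assignment problem of Birge and Ho can be solved efficiently, under their assumptions and with an explicitly given scenario tree. Their convergence theorem is shown to be false in general. If no directed path contains two nodes with a choice of route, one linear program and one forward pass give a global optimum. On every other fixed acyclic network the problem is NP-hard. An exact algorithm for all acyclic networks is given. When the network is part of the input, total travel time over a horizon $N$ is NP-hard to approximate within $N^{1/2-\epsilon}$, even with two scenarios.

**Keywords:** stochastic programming, traffic assignment, holding back, computational complexity.

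## 1. Introduction

Dynamic traffic assignment asks how time-varying demand should be routed through a congested network. Merchant and Nemhauser [10] described congestion by exit functions, which make the problem nonconvex. Their linear relaxation allows traffic to be held back on an arc, but they showed that some optimum of the relaxation holds nothing back. Ho [7] found such an optimum with at most $N+1$ linear programs, where $N$ is the horizon. Carey [3] studied the convex model in which the exit function is only an upper bound.

Later work has removed holding from other deterministic models. Nie [11] gave an algorithm for a cell-based model, and Long and Szeto [9] used a penalty term. Graf, Harks and Schwarz [6] removed waiting from continuous-time flows with one source and one destination. Como, Lovisari and Savla [4] and Schmitt and Lygeros [12] obtained exact relaxations when suitable outflows can be controlled. Worst-case uncertainty with fixed turning rates is treated in [13].

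Birge and Ho [1] considered random inputs and adaptive routing. Their Theorem 1 states that a nested decomposition procedure, NDSTAP, converts an optimum of the relaxation into a global optimum in finitely many steps. The abstract of the journal version [2] also claims global optimality; the numbered statements cited here are those of [1]. This theorem is false in general. A vehicle held in front of a junction can be routed after more is known, and that can be worth the delay.

In this paper, we replace the theorem by a classification of all acyclic networks. Call a node with several leaving arcs a *branch node*. The relaxation is exact for all data if and only if no branch node has an entering arc. A tighter linear program is exact on the larger class in which no path contains two branch nodes. On that class, a single pass with a linear number of operations takes the place of all the reoptimizations in NDSTAP. Unless P = NP, no further network can be added to the class. We also give an exact algorithm for every acyclic network, and show that two scenarios already make approximation hard when the network is part of the input.

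## 2. Multistage Stochastic Program Formulation

The model is that of [1]. Scenarios are the nodes of a tree $\mathcal T$ with root $0$ and all leaves in period $N$. Scenario $l$ has period $i(l)$, probability $p_l>0$ and, if $l\ne0$, immediate ancestor $a(l)$. The remaining notation is:

- $G=(\mathcal N,\mathcal E)$, an acyclic directed graph, possibly with parallel arcs;
- $n$, the destination, which is the only node without a leaving arc;
- $A(q)$ and $B(q)$, the arcs leaving and entering node $q$;
- $R_j\ge0$, the initial load of arc $j$, and $F_l(q)\ge0$, the input at $q\neq n$ in scenario $l$;
- $x_{lj}$, $y_{lj}$ and $d_{lj}$, the load, outflow and inflow of arc $j$ in scenario $l$;
- $g_j$, the exit function, and $h_{ij}$, the cost in period $i$, both linear between grid points $0=c_j^1<\dots<c_j^{K(j)}$;
- $K=\max_jK(j)$.

All data are rational and listed explicitly. Paths are directed, and every node can be reached from itself. We use the assumptions of [1], reading (A2)–(A4) as conditions on slopes.

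(A1) Each $c_j^{K(j)}$ exceeds the sum of all initial loads and inputs along any path of $\mathcal T$.

(A2) The last slope of $g_j$ is zero.

(A3) The slopes of $g_j$ are nonnegative and strictly decreasing.

(A4) (a) The slopes of $h_{ij}$ are nonnegative and nondecreasing. (b) If $j\in B(q)$ and $j'\in A(q)$, no slope of $h_{ij'}$ exceeds any slope of $h_{ij}$.

(A5) $0\le g_j(x)\le x$.

In particular, every slope of $g_j$ lies in $[0,1]$. The stochastic dynamic traffic assignment problem (SDTAP) is

$$\min\ \sum_{l\in\mathcal T}p_l\sum_{j\in\mathcal E}h_{i(l)j}(x_{lj}) \tag{1.0}$$

subject to

$$x_{0j}=R_j,\qquad x_{lj}=x_{a(l)j}-y_{a(l)j}+d_{a(l)j}\quad(l\neq0); \tag{1.1}$$

$$\sum_{j\in A(q)}d_{lj}=F_l(q)+\sum_{j\in B(q)}y_{lj}\quad(q\ne n),\qquad d_{lj}\ge0; \tag{1.2}$$

$$y_{lj}=g_j(x_{lj}). \tag{1.3}$$

The choice $h_{ij}(x)=x$ gives *total travel time*. An arc with $g_j(x)=\min(x,\mu)$ is a *bottleneck of capacity* $\mu$.

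The relaxation in [1], denoted LP, writes the load, outflow and cost of each arc as a common convex combination of their values at the grid points. SDTAP is LP together with the *ordered solution property* (OSP): at most two weights are positive, and they are consecutive. By concavity and convexity, every solution of LP satisfies

$$0\le y_{lj}\le g_j(x_{lj}) \tag{2}$$

and has an objective value at least (1.0). Constraint SDTAP.7 of [1] can also be read as attaching the last weight to a ray. That only enlarges LP and preserves these two facts, so our results hold under either reading.

**Example.** Take arcs $e=(s,v)$, $(v,w_1)$, $(v,w_2)$, $(w_1,n)$ and $(w_2,n)$. All are bottlenecks of capacity 1 with grid $\{0,1,6\}$. The cost is total travel time, $N=6$, and the only initial load is $R_e=1$. Two equally likely scenarios separate in period 1. In scenario $\sigma\in\{1,2\}$, four units enter at $w_\sigma$ in that period.

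In SDTAP, the initial unit leaves $e$ in period 0, and an amount $z_\sigma$ goes toward $w_\sigma$, with $z_1+z_2=1$. In scenario $\sigma$, arc $(w_\sigma,n)$ has loads $4+z_\sigma,\,3+z_\sigma,\dots,z_\sigma$ in periods $2,\dots,6$. The cost is

$$2+(10+5z_\sigma)+(1-z_\sigma)=13+4z_\sigma .$$

Every feasible solution therefore has expected cost 15.

In LP, put weights $(5/6,0,1/6)$ on $e$ in period 0, so that only $1/6$ leaves. Send that part toward $w_1$. In period 1, send the remaining $5/6$ toward the node that received no input. The two scenario costs are $87/6$ and $83/6$, with mean $85/6<15$.

NDSTAP never lets the objective rise above the optimal value of LP. It therefore cannot end with an OSP solution, contrary to Theorem 1 of [1]. The faulty step is the nonanticipativity claim in Lemma 1(c) of [1]: traffic released early would have to take different routes in the two scenarios. A run that does end with an OSP solution is still optimal, so the computations reported there are not in question.

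The example suggests where (1.3) must be enforced. An arc is *upstream* if a branch node can be reached from its head. An upstream arc is *inner* if, in addition, its tail can be reached from a branch node. A scenario is *open* if more than one leaf descends from it, and *closed* otherwise. Every ancestor of an open scenario is open.

We first remove holding along one path of $\mathcal T$. The existence of such a repair is the deterministic result of [10], and the use of monotonicity in cumulative flows follows [12]. What we need in addition is an explicit repair that leaves certain decisions unchanged.

Fix a leaf and index the scenarios on its path by $t=0,\dots,N$. Let $(x,y,d)$ satisfy (1.1), (1.2) and (2) on this path. For $t=0,\dots,N+1$, put

$$D_j(t)=R_j+\sum_{s<t}d_{sj},\qquad Y_j(t)=\sum_{s<t}y_{sj},\qquad S_q(t)=\sum_{s<t}\Big(F_s(q)+\sum_{j\in B(q)}y_{sj}\Big).$$

Then $x_{tj}=D_j(t)-Y_j(t)$ and $\sum_{j\in A(q)}(D_j(t)-R_j)=S_q(t)$.

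For $j\in A(q)$, let $\Phi_j$ interpolate the points $(S_q(t),D_j(t)-R_j)$ linearly and continue with slope $1/|A(q)|$ after the last one. This is well defined because $S_q(t+1)=S_q(t)$ forces $d_{tj}=0$. Each $\Phi_j$ is nondecreasing, $\Phi_j(0)=0$, and $\sum_{j\in A(q)}\Phi_j(\xi)=\xi$.

Define a new solution forward in time by (1.1) and

$$\bar y_{tj}=g_j(\bar x_{tj}),\qquad \bar d_{tj}=\Phi_j(\bar S_q(t+1))-\Phi_j(\bar S_q(t))\quad(j\in A(q)), \tag{3}$$

where barred cumulative quantities refer to the new solution. Thus successive units arriving at $q$ take the same arcs as before, although they may arrive earlier.

**Lemma 1.** The solution (3) has the following properties.

a.) It satisfies (1.1)–(1.3) on the path.

b.) In every period $t$, $\sum_jh_{tj}(\bar x_{tj})\le\sum_jh_{tj}(x_{tj})$.

c.) If $y_{sj}=g_j(x_{sj})$ for all upstream arcs $j$ and all $s\le t$, then $\bar d_{sj}=d_{sj}$ for all $s\le t$ and all arcs $j$ leaving a branch node.

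**Proof:** Part (a) follows from the properties of $\Phi_j$. Loads are nonnegative by (A5) and stay within the grid by (A1).

For (b), we first show that $\bar Y_j(t)\ge Y_j(t)$ and $\bar D_j(t)\ge D_j(t)$ for all $j$ and $t$. Suppose the first inequality holds for all arcs at $t$, as it does at $t=0$. Then $\bar S_q(t)\ge S_q(t)$, and so

$$\bar D_j(t)=R_j+\Phi_j(\bar S_q(t))\ge R_j+\Phi_j(S_q(t))=D_j(t).$$

The slopes of $g_j$ lie in $[0,1]$, so $Y+g_j(D-Y)$ is nondecreasing in both $D$ and $Y$. By (2),

$$\bar Y_j(t+1)=\bar Y_j(t)+g_j(\bar D_j(t)-\bar Y_j(t))\ge Y_j(t)+g_j(D_j(t)-Y_j(t))\ge Y_j(t+1).$$

This completes the induction.

Now fix $t$, and write $\delta_j=\bar D_j(t)-D_j(t)\ge0$ and $\rho_j=\bar Y_j(t)-Y_j(t)\ge0$. Let $H_q$ be the largest slope of $h_{tj}$ over $j\in A(q)$, with $H_n=0$. By (A4), all cost slopes of an arc $j=(q,q')$ lie in $[H_{q'},H_q]$. Since $\bar x_{tj}-x_{tj}=\delta_j-\rho_j$,

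$$h_{tj}(\bar x_{tj})-h_{tj}(x_{tj})\le H_q\delta_j-H_{q'}\rho_j .$$

Summed over all arcs, the right side is

$$\sum_{q\ne n}H_q\Big(\sum_{j\in A(q)}\delta_j-\sum_{j\in B(q)}\rho_j\Big).$$

This vanishes because both inner sums equal $\bar S_q(t)-S_q(t)$.

For (c), let $Q$ be the set of nodes from which a branch node can be reached. The upstream arcs are exactly the arcs entering $Q$, and their tails also lie in $Q$. Suppose $\bar x=x$ on upstream arcs through period $s\le t$, as holds for $s=0$. Then $\bar y=y$ on these arcs through period $s$. Hence $\bar S_q=S_q$ through time $s+1$ for $q\in Q$, and (3) gives $\bar d=d$ on $A(q)$ through period $s$. It follows that $\bar x=x$ on upstream arcs in period $s+1$. Induction proves (c), since $Q$ contains every branch node. ■

Let (P) be SDTAP with (1.3) relaxed to (2), *except* when $l$ is open and $j$ is upstream.

**Corollary 1.** Every feasible solution of (P) can be converted into a feasible solution of SDTAP that costs no more in any scenario. The conversion takes $O(|\mathcal T||\mathcal E|)$ arithmetic operations and evaluations of exit functions. In particular, (P) and SDTAP have the same optimal value.

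**Proof:** Apply Lemma 1 to every leaf. Let $l$ be open. By (c), through period $i(l)$ all the repaired solutions for leaves below $l$ use the original decisions $d$ at branch nodes. Their decisions at other nodes are forced, and their outflows are given by (1.3). They therefore agree in $l$. A closed scenario lies on the path of only one leaf. The repaired solutions thus form one solution of SDTAP, and (b) compares the costs. The optimal values agree because (P) is a relaxation.

Each open scenario is processed once, without the functions $\Phi_j$. The closed scenarios form disjoint chains. At the start of a chain, $\bar S_q=S_q$ at every branch node, so only the breakpoints of $\Phi_j$ belonging to that chain are needed. Since $\bar S_q$ is nondecreasing, one scan through these breakpoints suffices. ■

Call a pair $(l,j)$ *critical* if $l$ is open, $l\ne0$, and $j$ is inner. Let $\kappa$ be the number of critical pairs. The following algorithm treats only these pairs as nonconvex.

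**Fix, Solve and Advance (FSA)**

**0. Fix the forced outflows.** For each open $l$ and each upstream arc $j$ that is not inner, compute $x_{lj}$ by forward recursion. Replace (1.3) for this pair by the resulting numerical value of $y_{lj}$. If the root is open, also fix $y_{0j}=g_j(R_j)$ on all inner arcs.

**1. Solve.** For each assignment of one grid segment to every critical pair, solve (P) with each critical load restricted to its segment. Keep the best solution found.

**2. Advance.** Apply Corollary 1 to this solution.

**Theorem 1.** Under (A1)–(A5), on any acyclic network, FSA finds a global optimum of SDTAP by solving at most $(K-1)^\kappa$ linear programs of polynomial size. It solves just one, and runs in polynomial time, in each of the following cases:

a.) no path of $G$ contains two branch nodes;

b.) no scenario other than the root is open.

If no branch node has an entering arc, then LP and SDTAP have the same optimal value, and Step 2 alone converts any optimum of LP into an optimal OSP solution.

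**Proof:** Let $j$ be upstream but not inner. Its tail is not a branch node, and every arc entering its tail is again upstream but not inner. In (P), the loads of these arcs in open scenarios are therefore determined by the data through (1.1)–(1.3). This justifies Step 0.

The equations (1.3) that remain in (P) belong to critical pairs, and each is linear on a grid segment. The constraints (2) and the objective have linear representations because $g_j$ is concave and $h_{ij}$ is convex. Step 1 thus solves at most $(K-1)^\kappa$ linear programs whose feasible sets cover that of (P). By Corollary 1, Step 2 returns an optimum of SDTAP.

The numbers in Steps 0 and 2 have polynomial length. Indeed, they are bounded by the total traffic, and each period applies a bounded number of successive affine maps whose coefficients come from one list of polynomial size.

An inner arc lies on a path between two branch nodes, which are distinct because $G$ is acyclic. Hence $\kappa=0$ in case (a). In case (b), $\kappa=0$ by definition.

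If no branch node has an entering arc, there are no upstream arcs. An optimum of LP is then feasible in (P), and Step 2 produces a solution of SDTAP that costs no more. ■

The number of linear programs does not depend on the number of closed scenarios. In the test problems of [1], for example, only the root and three period-one scenarios are open. The proofs also apply unchanged when the exit functions and costs depend on the scenario.

## 3. Computational Complexity

This section shows that neither network condition in Theorem 1 can be weakened. We need a stability estimate and a construction that gives information a known value.

Every feasible solution of SDTAP is generated by *turning fractions*, which specify in each scenario how the traffic arriving at $q$ is divided among $A(q)$.

**Lemma 2.** Consider two instances whose exit slopes lie in $[0,1]$ and whose cost slopes are at most $H$. Suppose they differ only in their exit functions, by at most $\epsilon$ pointwise, and in their inputs, by at most $\epsilon$ in total in each scenario. If both start from the same loads and use the same turning fractions, their costs differ by at most $(2|\mathcal E|+1)HN^2\epsilon$. The same bound holds for their optimal values.

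**Proof:** Both $g_j(x)$ and $x-g_j(x)$ are nondecreasing, so

$$|g_j(x)-g_j(x')|+|(x-g_j(x))-(x'-g_j(x'))|=|x-x'|.$$

The turning fractions at a node are nonnegative and sum to one. The $\ell_1$ distance between the two load vectors therefore grows by at most $(2|\mathcal E|+1)\epsilon$ per period. Summing over periods gives the first claim, and minimizing over fractions gives the second. ■

Our constructions use *storage arcs*, for which $g_j\equiv0$. Such an arc has grid $\{0,\theta_j,C\}$, where $C$ is large and $\theta_j$ is the kink of its cost, or 1 if there is none. To meet the strict inequality in (A3), we finally replace its exit function by $\epsilon\min(x/\theta_j,1)$, with $0<\epsilon\le\theta_j$. We also add distinct inputs of size at most $\epsilon$ to sibling scenarios, so that they can be told apart by their inputs. We call this the *$\epsilon$-perturbation*. Lemma 2 bounds its effect.

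Let $v$ be a branch node, let $j^*\in A(v)$, and let $\Theta>0$. Make all arcs of $A(v)$ storage arcs. Take all costs to be zero except the following.

| Arc | Period $N-1$ | Period $N$ |
|---|---|---|
| $j^*$ | $x$ | $2(x-\Theta)^+$ |
| other arcs of $A(v)$ | $0$ | $2x$ |
| arcs from whose head $v$ can be reached | $x$ | $2x$ |

Assumption (A4) holds: if an arc with nonzero cost leaves $q$, then every arc entering $q$ has the largest slopes in use. Each scenario of period $N-1$ will be either *wet*, with input $\Theta$ at $v$, or *dry*, with no input.

**Lemma 3.** Suppose the arcs of $A(v)$ hold at most $\Theta$ units in period $N-1$, and only the external input enters them in that period. If this input is routed optimally, the cost on $A(v)$ is linear in the earlier traffic. A unit on $j^*$ costs 1 if the scenario is dry and 3 if it is wet. A unit on any other arc of $A(v)$ costs 2.

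**Proof:** Let $X^*$ and $X'$ be the loads on $j^*$ and on the other arcs in period $N-1$. The dry cost is $X^*+2X'$. In a wet scenario, suppose an amount $\xi$ of the input avoids $j^*$. The cost is

$$X^*+2(X^*-\xi)^++2(X'+\xi)\ge3X^*+2X',$$

with equality at $\xi=0$. ■

Thus a unit routed at $v$ while wet and dry are equally likely has expected cost 2, whichever arc it takes. A unit routed optimally after the outcome is known costs 1 if dry and 2 if wet.

**Theorem 2.** Let $G$ be any fixed acyclic network, and consider data satisfying (A1)–(A5).

a.) If some branch node of $G$ has an entering arc, there are data with $N=3$ and two leaves for which the optimal value of LP is strictly less than that of SDTAP.

b.) If some path of $G$ contains two branch nodes, it is NP-hard to decide whether the optimal value of SDTAP on $G$ is at most a given number.

**Proof:** For (a), let $e$ enter the branch node $v$. Use the costs above with $\Theta=1$ and $N=3$. Let $e$ be a bottleneck of capacity 1, let all other arcs be storage arcs, and use the grid $\{0,1,3\}$. The only initial load is $R_e=1$. Two equally likely scenarios separate in period 1, one leading to the wet outcome and the other to the dry outcome.

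In SDTAP, the unit is routed in period 0, so the optimal value is 2. In LP, weights $(2/3,0,1/3)$ on $e$ in period 0 hold back $2/3$ until period 1. Following (1.3) thereafter costs $\frac13\cdot2+\frac23\cdot\frac32=\frac53$. Apply Lemma 2 to SDTAP, and to this LP solution from period 1 onward. The gap survives a sufficiently small $\epsilon$-perturbation.

For (b), we reduce from PARTITION [5]. Given positive integers $s_1,\dots,s_m$ with sum $2W$, where $W$ is an integer, this problem asks for a subset with sum $W$. We may assume that

$$\gamma+1\le s_r\le2\gamma\quad\text{for all } r \tag{4}$$

for some integer $\gamma$. To see this, start with $m'$ numbers of sum $2W'$, append $m'$ zeros, and add $2W'+2$ to every number. Then (4) holds with $\gamma=2W'+1$. A subset with half the new total must contain exactly $m'$ numbers, and its original values must sum to $W'$. Conversely, any original solution can be padded with zeros.

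*The network.* Choose a path from a branch node $u$ to a branch node $v$ with no branch node in its interior. Let it have $\tau\ge1$ arcs, the first being $e$. Make its arcs bottlenecks of capacity $\gamma$, and make all other arcs storage arcs. All initial loads are zero. Let $\nu=|A(u)|-1\ge1$.

*The tree.* Put $t_r=(r-1)(\tau+1)$ for $r=1,\dots,m+1$, and $N=t_{m+1}+2$. The tree has a *trunk* running from the root to period $t_{m+1}$. In each of the periods $t_2,\dots,t_{m+1}$, the trunk continues with conditional probability $1/2$. Otherwise one of two side chains begins, each with conditional probability $1/4$. One side chain leads to the wet outcome and the other to the dry outcome. In period $N-1$, the trunk itself splits into equally likely wet and dry scenarios.

Wet and dry are therefore equally likely from every trunk scenario. The trunk scenario of period $t_r$ has probability $\pi_r=2^{1-r}$, and we write $\pi=\pi_{m+1}$. For $r\le m$, this scenario has input $s_r$ at $u$. The only other inputs are the wet inputs at $v$, with $\Theta=2W$.

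*The costs.* Start with the costs of Lemma 3 and make three changes.

1. In period $t_r+1$, for $r\le m$, arc $e$ has cost $\eta_rx$, where
$$\eta_r=1+\frac{s_r-\gamma}{4s_r}+\frac{\pi}{\pi_r}<2 .$$
2. Each other arc of $A(u)$ has cost $x$ in period $N-1$ and cost $2x+2(x-W/\nu)^+$ in period $N$.
3. Every arc from whose head $u$ can be reached has cost $4x$ in all periods. These arcs carry no traffic.

Assumption (A4)(b) holds at every node from which $u$ can be reached, since 4 is the largest slope. At any other node, the leaving arcs are unchanged and the slopes of entering arcs have not decreased.

*The value of a solution.* Let $z_r\in[0,s_r]$ be the part of $s_r$ sent to $e$, and put $X=\sum_r(s_r-z_r)$. By (4), this traffic leaves $e$ in at most two batches, and neither batch queues again.

The first batch, $\min(z_r,\gamma)$, is routed at $v$ in period $t_{r+1}-1$, on the trunk. Its expected cost per unit is 2. The second, $(z_r-\gamma)^+$, is routed in period $t_{r+1}$. Its least expected cost per unit is $\frac12\cdot2+\frac14\cdot1+\frac14\cdot2=\frac74$.

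All batches reach $A(v)$ before period $N-1$, so Lemma 3 applies. The load of $e$ in period $t_r+1$ is $z_r$ on the trunk and zero on all side chains, so the first change contributes $\pi_r\eta_rz_r$.

Each unit stored on another arc of $A(u)$ costs 3, apart from the terms $2(x-W/\nu)^+$. These terms total at least $2(X-W)^+$ if the trunk is followed to its end. The expected cost is therefore at least

$$\sum_{r=1}^m\pi_r\Big[(\eta_r+2)z_r-\tfrac14(z_r-\gamma)^++3(s_r-z_r)\Big]+2\pi(X-W)^+ . \tag{5}$$

If $X=W$, this bound is attained by routing optimally at $v$ and dividing the stored traffic equally among the $\nu$ arcs. The additional terms then vanish on every side chain as well.

Substitute $\eta_r$ and use $\sum_rz_r=2W-X$. Expression (5) becomes

$$\Gamma+\frac14\sum_{r=1}^m\pi_r\varphi_r(z_r)+\pi|X-W|, \tag{6}$$

where

$$\Gamma=\pi W+3\sum_{r=1}^m\pi_rs_r,\qquad \varphi_r(z)=\frac{s_r-\gamma}{s_r}\,z-(z-\gamma)^+ .$$

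The function $\varphi_r$ equals $(s_r-\gamma)z/s_r$ for $z\le\gamma$ and $\gamma(s_r-z)/s_r$ for $z\ge\gamma$. It vanishes at $0$ and $s_r$. By (4), $\varphi_r(z_r)\ge\Delta_r/(2\gamma)$, where $\Delta_r=\min(z_r,s_r-z_r)$.

If a partition exists, choose $z_r\in\{0,s_r\}$ with $X=W$. The cost is $\Gamma$.

If none exists, rounding each $z_r$ to its nearer endpoint turns $X$ into an integer different from $W$. Hence $|X-W|+\sum_r\Delta_r\ge1$. Since $\pi_r\ge2\pi$ for $r\le m$, expression (6) is at least $\Gamma+\pi/(4\gamma)$.

Finally, apply an $\epsilon$-perturbation for which the bound in Lemma 2 is less than $\pi/(8\gamma)$. Such an $\epsilon$ has polynomial length, and the tree has $O(m^2\tau)$ scenarios. The perturbed instance satisfies (A1)–(A5). Its optimal value is at most $\Gamma+\pi/(8\gamma)$ exactly when a partition exists. ■

Table 1 collects Theorems 1 and 2.

**Table 1. Classification of Acyclic Networks**

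| Network | LP exact for all data | SDTAP |
|---|---|---|
| No branch node has an entering arc | Yes | LP and one pass |
| Some branch node has an entering arc, but no path contains two branch nodes | No | One tightened linear program and one pass |
| Some path contains two branch nodes | No | NP-hard |

The reduction in Theorem 2 uses time-dependent costs and numbers written in binary, so it establishes only weak NP-hardness. A stronger conclusion holds when the network is part of the input. It also shows that case (b) of Theorem 1 cannot be extended by one period. The use of a long stream to preserve a backlog is borrowed from flow-time scheduling, as in Kellerer, Tautenhahn and Woeginger [8].

**Theorem 3.** Let the acyclic network be part of the input. Suppose all arcs are bottlenecks and there are just two equally likely scenario paths, which separate in period 2.

a.) For $N=5$, with cost equal to the traffic remaining in period $N$, it is strongly NP-hard to decide whether the optimal value is zero.

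b.) For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to approximate the minimum expected total travel time within a factor $N^{1/2-\epsilon}$.

**Proof:** We reduce from EXACT COVER BY 3-SETS [5]. The input is a set $U$ of $3k$ elements and a family of $m>k$ triples. The question is whether $k$ of the triples partition $U$. Fix integers $L\ge1$ and $N\ge L+4$.

Introduce *collectors* $w_\alpha$ for $\alpha\in U$, together with $w_0$, $r_1$ and $r_2$. Each collector $w$ has a single arc to $n$, of capacity $\mu_w$. This capacity is 1 for $w_\alpha$, $3(m-k)$ for $w_0$, and $3m$ for $r_1$ and $r_2$.

For each triple $s$, introduce nodes $u_s,v_s^0,v_s^1$ and the following arcs, all of capacity $3L$:

- from $u_s$ to $v_s^0$ and $v_s^1$;
- from $v_s^0$ to $w_0$, $r_1$ and $r_2$;
- from $v_s^1$ to $r_1$, $r_2$ and each $w_\alpha$ with $\alpha\in s$.

The network starts empty, and each $u_s$ receives $6L$ units in period 0. Each collector $w$ other than $r_1,r_2$ receives $\mu_w$ units in every period $L+2,\dots,N-2$. In scenario $\sigma\in\{1,2\}$, collector $r_\sigma$ receives $3m$ units in every period $2,\dots,N-2$.

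Suppose an exact cover exists. Send all traffic at $u_s$ to $v_s^1$ if $s$ is in the cover, and to $v_s^0$ otherwise. The first $3L$ units are routed onward in period 1. Divide them equally among the three element collectors in the first case, and send them to $w_0$ in the second. Each of these collectors then has load $L\mu_w$ in period 3 and clears it by period $L+3$.

The other $3L$ units are routed in period 2, when $\sigma$ is known. Send them to $r_{3-\sigma}$, which clears them by period $L+4$. Every unit that enters externally at a collector spends one period in the network. The network is thus empty in period $N$, and total travel time is at most

$$6m\big(L(L+3)+N\big). \tag{7}$$

Now suppose no exact cover exists, and take any feasible solution. Let $\mathcal S$ consist of the triples $s$ for which at least $3L$ units enter $(u_s,v_s^1)$ in period 0. In period 1, (1.3) forces $3L$ units through $v_s^1$ for $s\in\mathcal S$, and through $v_s^0$ for $s\notin\mathcal S$.

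Let $\xi_w$ be the total sent toward collector $w$ in period 1. It is the same in both scenarios. Put

$$E=\xi_{r_1}+\xi_{r_2}+\sum_{w\ne r_1,r_2}(\xi_w-L\mu_w)^+ .$$

The available arcs give

$$3L(m-|\mathcal S|)\le3L(m-k)+E,\qquad 3L|\mathcal S|\le L\Big|\bigcup_{s\in\mathcal S}s\Big|+E .$$

If $E<L$, the first inequality gives $|\mathcal S|\ge k$, and the second shows that the triples of $\mathcal S$ are disjoint. They would form an exact cover. Hence $E\ge L$.

Consider a period $t$ with $L+3\le t\le N$. Before period $t$, the arc of a collector $w$ has discharged at most $(t-3)\mu_w$ units. If $w\ne r_1,r_2$, it has admitted at least $\xi_w+(t-L-3)\mu_w$, so its load is at least $(\xi_w-L\mu_w)^+$. In scenario $\sigma$, the arc of $r_\sigma$ has admitted at least $\xi_{r_\sigma}+(t-3)\mu_{r_\sigma}$, so its load is at least $\xi_{r_\sigma}$. The expected traffic in the network is therefore at least $E/2\ge L/2$ in each such period.

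Taking $L=1$ and $N=5$ proves (a).

For (b), take $L\ge2$ and $N=L(L+4)\le3L^2$. If a cover exists, (7) is at most $12mN$. Otherwise the expected total travel time is at least $(N-L-2)L/2\ge NL/4$. The ratio of these bounds is $L/(48m)$. For $L=(100m)^{\lceil1/(2\epsilon)\rceil}$,

$$\frac{L}{48m}>2L^{1-2\epsilon}\ge N^{1/2-\epsilon},$$

and the instance has polynomial size. ■

## 4. Conclusion

Holding traffic back can have value under uncertainty because it postpones a choice of route. The convergence theorem of Birge and Ho overlooks this effect. We showed that the exit equations need only be enforced upstream of a branch node and while the future is uncertain. All other violations can be removed in one pass. This gives an exact algorithm for every acyclic network, and a polynomial one when no path contains two branch nodes. On every other fixed acyclic network, the problem is NP-hard. We have not classified networks with cycles, or determined whether the fixed-network hardness persists when the cost is restricted to total travel time.
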